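\documentclass{article}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage[margin=3cm]{geometry}

\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}

\newcommand{\inner}{\operatorname{int}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\OC}{\mathcal{O}}
\newcommand{\UC}{\mathcal{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}

\begin{document}

\title{Wild control sets of linear control systems on $\R^n$.\\ The singular case.}
\author{Claude}
\date{Autonomous unpublished manuscript}
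\maketitle

\begin{abstract}
We ask whether the control sets of a one-input linear control system on $\R^n$ are always locally closed, assuming the rank condition and that zero is interior to the control range. They are if $n\leq 4$. For $n=5$ we find all the exceptions: the control range is symmetric, the eigenvalues are $0$, $\lambda\pm i\beta_0$, $\lambda\pm i\beta_1$ with $\lambda>0$ and $\beta_0/\beta_1$ irrational, and an explicit series built from the continued fraction of $\beta_0/\beta_1$ diverges. For rational matrices the first exception occurs at $n=6$. We also give a necessary and sufficient condition in every dimension for rational matrices whose only eigenvalue on the imaginary axis is a simple or double zero, when the control range is symmetric.
\end{abstract}

\section{Introduction}

An actuator of limited strength can seldom steer an unstable process between arbitrary states. One therefore looks for the largest regions in which the process can be kept forever and steered, at least approximately, from any state to any other. These are the control sets. The simplest model in which to study them is the linear control system
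\begin{flalign*}
&&\dot v(t)=Av(t)+u(t)\zeta,\qquad v(t)\in\R^n,\qquad u(t)\in\Omega=[u^-,u^+].&&(\Sigma_{\R^n})
\end{flalign*}
Throughout the paper we assume that $u^-<0<u^+$ and that the Lie algebra rank condition (LARC) holds, that is, $\zeta,A\zeta,\ldots,A^{n-1}\zeta$ span $\R^n$. Exactly one control set $\CC_{\R^n}$ then has interior points, and it is the intersection of an open and a closed convex set \cite{CK,CSV,Sontag}.

Other control sets may lie on the boundary of $\CC_{\R^n}$. In the plane, Ayala, Da Silva and Mamani \cite{ASM} found a periodic orbit there when $A$ is an unstable focus, and Ayala, Da Silva and Rojas \cite{ASR} found two points when $A$ is an unstable node. The latter paper also shows that a singular matrix makes the control sets sensitive to the position of $0$ relative to $\Omega$, and it suggests approaching higher dimensions through blocks of dimension one and two. This leads to the question of what happens to the boundary control sets when one input drives unstable blocks and a singular block together. Do they remain reasonable sets?

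Call a control set \emph{tame} if it is locally closed, and \emph{wild} otherwise. We will see that a tame control set other than $\CC_{\R^n}$ is a torus, possibly a point, whereas a wild one is not even a countable union of closed sets. Our aim is to show that wild control sets exist and that their existence is an arithmetic property of the eigenvalues.

There are none if $n\leq 4$. If $n=5$, there is one if and only if $u^-=-u^+$, the eigenvalues of $A$ are $0$, $\lambda\pm i\beta_0$, $\lambda\pm i\beta_1$ with $\lambda>0$ and $\alpha=\beta_0/\beta_1\in(0,1)$ irrational, and the convergents $p_k/q_k$ of $\alpha$ satisfy
$$\sum_{p_k+q_k\ \mathrm{odd}}\frac{q_{k+1}}{q_k^{4/3}}=\infty$$
(Theorem \ref{five}). By Roth's theorem this never happens for a rational matrix. In contrast, the six-dimensional system
\begin{equation}\label{example}
w^{(6)}-4w^{(5)}+9w^{(4)}-10w^{(3)}+6\ddot w=u,\qquad |u|\leq 1,
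\end{equation}
has a wild control set. More generally, let $r(A)$ be the largest number of eigenvalues of $A$ that have a common positive real part and rationally independent imaginary parts. Suppose that $A$ is rational, $u^-=-u^+$, and the only eigenvalue on the imaginary axis is $0$, with algebraic multiplicity $m\in\{1,2\}$. Then, in any dimension, a wild control set exists if and only if
$$m+r(A)\geq 4$$
(Corollary \ref{final}). For $n\geq6$ we give no criterion when $A$ has nonzero purely imaginary eigenvalues or when $m\geq 3$.

We have not found this question in the literature, but several ingredients are known. The description of the boundary of the null controllable region by bang-bang trajectories is classical; see Hu and Lin \cite{HL}. Dalin, Ovseevich and Margaliot \cite{DOM} use quasi-periodic switching functions to count switchings. Our reduction leads to the cylinder flows of Besicovitch \cite{Bes} and of Gottschalk and Hedlund \cite{GH}, and from there to bounded remainder sets of linear flows on tori. The closest work on the latter is by Grepstad and Larcher \cite{GL}. They give a sufficient continued fraction condition for convex sets of positive curvature, and examples of discs with unbounded remainder. Goering and Weiss \cite{GW} relate flat boundary points to the regularity of the associated cocycle, and Borda \cite{Borda} applies Schmidt's subspace theorem to polytopes. Here we need a condition that is both necessary and sufficient, for a whole family of nonconvex sets. It is decided by the members whose boundary is tangent to the flow at a point of zero curvature.

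Section 2 contains the definitions and reduces the problem to recurrence for a family of flows. Section 3 proves the criteria, first when zero is a simple eigenvalue and then when it is a double one.

\section{Linear control systems on $\R^n$ and their control sets}

Let $\UC$ be the set of piecewise constant functions $\bu:\R\to\Omega$, where we identify functions that agree almost everywhere. We write $\varphi(t,v,\bu)$ for the solutions of $\Sigma_{\R^n}$ and $\OC^{\pm}(v)=\{\varphi(t,v,\bu):\pm t\geq0,\ \bu\in\UC\}$ for the orbits. The letters $c,C$ denote positive constants that may change from line to line.

\begin{definition}\label{control}
A control set is a nonempty set $\CC\subset\R^n$ that is maximal with the following two properties:
\begin{enumerate}
\item each $v\in\CC$ admits a control $\bu\in\UC$ with $\varphi(t,v,\bu)\in\CC$ for all $t\geq0$;
\item $\CC\subset\overline{\OC^+(v)}$ for each $v\in\CC$.
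\end{enumerate}
\end{definition}

Every nonempty set with these properties lies in a control set, and two control sets that meet are equal. Using the first property and then the second, we get
\begin{equation}\label{return}
v,v'\in\CC\quad\Longrightarrow\quad\varphi(t_j,v,\bu_j)\to v'\ \text{ for some }t_j\to+\infty,\ \bu_j\in\UC.
\end{equation}

Let $\R^n=E^+\oplus E^0\oplus E^-$ be the decomposition into the unstable, center and stable subspaces of $A$. Write accordingly $v=(x,y,z)$, $\zeta=(\zeta^+,\zeta^0,\zeta^-)$ and $\varphi=(\varphi^+,\varphi^0,\varphi^-)$. For measurable $\bu:\R\to\Omega$ put
$$x(\bu)=-\int_0^\infty \bu(s)\rme^{-sA}\zeta^+ds,\qquad z(\bu)=\int_{-\infty}^0\bu(s)\rme^{-sA}\zeta^-ds,$$
and let $K\subset E^+$ be the compact convex set of all the points $x(\bu)$. Its interior and boundary are taken in $E^+$.

We will use two known results. For the first, see \cite[Corollary 3.6.7]{Sontag}, \cite[Example 3.2.16]{CK} and \cite[Theorem 2.16]{CSV}. The references use measurable controls. The orbits of $0$ are the same for $\UC$, because a dense convex subset of an open convex set is the whole set.

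\begin{proposition}\label{main}
We have $\OC^-(0)=\inner K\oplus E^0\oplus E^-$ and $\OC^+(0)=\OC^+(0)+E^++E^0$. The set $\CC_{\R^n}=\OC^-(0)\cap\overline{\OC^+(0)}$ is the only control set with nonempty interior. In particular, it is tame.
\end{proposition}

Put $\T=\R/2\pi\Z$, and let $\beta\in\R^d$ have rationally independent coordinates. By a \emph{cocycle} we mean a continuous real function $(t,\theta)\in\R\times\T^d\mapsto S_t(\theta)$ with $S_{t+s}(\theta)=S_s(\theta)+S_t(\theta+s\beta)$.

\begin{proposition}[Gottschalk--Hedlund]\label{GH}
If every $S_t$ has mean zero on $\T^d$, exactly one of the following holds:
\begin{itemize}
\item[(a)] $S$ is bounded, and $S_t(\theta)=H(\theta+t\beta)-H(\theta)$ for a continuous function $H$;
\item[(b)] $\sup_{t\geq0}|S_t(\theta)|=\infty$ for every $\theta$, and the flow $(\theta,y)\mapsto(\theta+t\beta,y+S_t(\theta))$ has a point whose $\omega$-limit set is $\T^d\times\R$.
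\end{itemize}
The same is true in discrete time, over a minimal translation of $\T^d$.
\end{proposition}

For discrete time see \cite[Theorems 14.11 and 14.13]{GH} and \cite{LM}. The version for flows follows by choosing $\tau>0$ such that the translation by $\tau\beta$ is minimal. Indeed, if $S_\tau=H(\cdot+\tau\beta)-H$, then $S_t-H(\cdot+t\beta)+H$ is invariant under that translation and has mean zero, so it vanishes.

\subsection{Extremal controls}

For a nonzero real analytic function $g$ on $\R$, let $\bu_g\in\UC$ be equal to $u^+$ where $g>0$ and to $u^-$ where $g<0$. Let $A_+^*$ be the adjoint of $A|_{E^+}$. For $\xi\in E^+\setminus\{0\}$ define
$$\xi_t=\rme^{-tA_+^*}\xi,\qquad g_\xi(t)=-\langle\xi_t,\zeta^+\rangle,\qquad \bu_\xi=\bu_{g_\xi},\qquad x_\xi=x(\bu_\xi).$$
By the LARC, $g_\xi\neq0$. Since $\langle\xi,x(\bu)\rangle=\int_0^\infty g_\xi\bu$, the point $x_\xi$ is the only maximizer of $\langle\xi,\cdot\rangle$ on $K$, and $x(\bu)=x_\xi$ forces $\bu=\bu_\xi$ on $[0,\infty)$. The map $\xi\mapsto x_\xi$ is continuous, depends only on $\xi/|\xi|$, and has image $\partial K$. Moreover $\varphi^+(t,x_\xi,\bu_\xi)=x_{\xi_t}$, and differentiation gives
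\begin{equation}\label{identity}
\big\langle\xi_t,\varphi^+(t,x,\bu)-x_{\xi_t}\big\rangle=\langle\xi,x-x_\xi\rangle+\int_0^t|g_\xi|\,|\bu_\xi-\bu|\,ds .
\end{equation}

The next lemma says that, over $\partial K$, approximate steering achieves no more than the extremal control does.

\begin{lemma}\label{rigid}
Let $v=(x_\xi,y,z)$ and $t_j\geq0$, and suppose that $\varphi(t_j,v,\bu_j)\to v'=(x',y',z')$ with $x'\in K$. Then $\varphi(t_j,v,\bu_\xi)\to v'$, and $x'=x_\eta$ for every limit point $\eta$ of $\xi_{t_j}/|\xi_{t_j}|$.
\end{lemma}

\begin{proof}
Dividing (\ref{identity}) by $|\xi_{t_j}|$ and passing to the limit gives $\langle\eta,x'-x_\eta\rangle\geq0$, so $x'=x_\eta$. Hence $x_{\xi_{t_j}}\to x'$, and by (\ref{identity}) there are $\varepsilon_j>0$ with $\varepsilon_j\to0$ and
$$\int_0^{t_j}|g_\xi|\,|\bu_\xi-\bu_j|\,ds\leq\varepsilon_j|\xi_{t_j}|.$$
It remains to treat the other two components. Put $d_j(s)=|\bu_\xi-\bu_j|(t_j-s)$ for $0\leq s\leq t_j$, and $d_j(s)=0$ for $s>t_j$. On $E^0\oplus E^-$ we have $\|\rme^{sA}\|\leq C(1+s)^n$ for $s\geq0$, so it suffices to show that $\int_0^\infty(1+s)^nd_j(s)ds\to0$.

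By the LARC, the derivatives of $g_e$ of order less than $n$ have no common zero when $e\neq0$. Compactness and the usual sublevel set estimate give
$$\operatorname{meas}\{s\in[-1,0]:|g_e(s)|<h\}\leq Ch^{1/n}\qquad\text{for all }|e|=1,\ h>0.$$
Fix an integer $k\in[0,t_j]$ and let $e=\xi_{t_j-k}/|\xi_{t_j-k}|$. Since $|\xi_{t_j}|\leq C\rme^{-ck}|\xi_{t_j-k}|$,
$$\int_k^{k+1}|g_e(k-s)|\,d_j(s)\,ds\leq Ch^2,\qquad\text{where }h=(\varepsilon_j\rme^{-ck})^{1/2}.$$
Splitting the interval according to whether $|g_e(k-s)|<h$ gives $\int_k^{k+1}d_j\leq C(h^{1/n}+h)$. The sum of these bounds, with weights $(2+k)^n$, tends to zero as $j\to\infty$.
\end{proof}

\subsection{The control sets with empty interior}

For $\lambda>0$ let $F_\lambda=\{b\in\R:\lambda+ib\text{ is an eigenvalue of }A\}$, and let $V_\lambda$ be the space of real trigonometric polynomials with frequencies in $F_\lambda$. Thus $r(A)=\max_{\lambda>0}\dim_\Q\operatorname{span}_\Q F_\lambda$. Let $P_\lambda\subset E^+$ be spanned by the real and imaginary parts of the eigenvectors of $A_+^*$ whose eigenvalues have real part $\lambda$. By the LARC, $\xi\mapsto\rme^{\lambda t}g_\xi(t)$ is an isomorphism from $P_\lambda$ onto $V_\lambda$. By the Jordan form, for any $\xi\neq 0$, every limit point of $\xi_t/|\xi_t|$ as $t\to+\infty$ belongs to some $P_\lambda$.

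Fix $g\in V_\lambda\setminus\{0\}$. The closure of the set of translates of $g$ is a torus in $V_\lambda\setminus\{0\}$. Let $X_g$ be the set of controls $\bu_{g'}$ with $g'$ in this torus. It is compact in $L^1_{\rm loc}(\R)$. Define
$$M_g=\{(x(\bw),y,z(\bw)):\bw\in X_g,\ y\in E^0\}\subset\partial\CC_{\R^n}.$$
The control $\bw$ is determined by $x(\bw)$. In fact, $x(\bu_{g'})=x(\bu_{g''})$ gives $g'g''\geq0$ on $[0,\infty)$, and hence on $\R$ by almost periodicity. So $M_g$ is a closed set homeomorphic to $X_g\times E^0$. It carries the continuous flow $\Phi_t(v)=\varphi(t,v,\bw)$, which in these coordinates is
$$(\bw,y)\mapsto\big(\bw(t+\cdot),\varphi^0(t,y,\bw)\big).$$
We write $\omega(v)$ for its $\omega$-limit sets and call $v$ \emph{recurrent} if $v\in\omega(v)$.

\begin{proposition}\label{reduction}
The control sets other than $\CC_{\R^n}$ are exactly the sets
$$\CC(v)=\{v'\in\omega(v):\omega(v')=\omega(v)\},$$
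where $v$ is a recurrent point of some $M_g$. Moreover:
\begin{itemize}
\item[(a)] if the forward $\Phi$-orbit of $v$ is bounded, then $\CC(v)$ is homeomorphic to a torus, possibly a point;
\item[(b)] otherwise, $\CC(v)$ is a dense $G_\delta$ subset of $\omega(v)$ with dense complement. It is then wild, and it is not a countable union of closed sets.
\end{itemize}
\end{proposition}

\begin{proof}
Let $\CC$ be a control set and $v=(x,y,z)\in\CC$. By (\ref{return}), $\varphi(t_j,v,\bu_j)\to v$ for some $t_j\to\infty$. If $x\notin K$, choose $\xi$ with $\langle\xi,x-x_\xi\rangle>0$. The left side of (\ref{identity}) tends to $0$ along $t_j$, a contradiction. If $x\in\inner K$, then $v\in\OC^-(0)$. Also $z=\lim\varphi^-(t_j,0,\bu_j)$, so $v\in\overline{\OC^+(0)}$ and $\CC=\CC_{\R^n}$ by Proposition \ref{main}.

Suppose then that $\CC\neq\CC_{\R^n}$, so that $\CC$ lies over $\partial K$. By Lemma \ref{rigid}, $x=x_\eta$ with $\eta$ in some $P_\lambda$. That is, $x=x(\bu_g)$ for some $g\in V_\lambda\setminus\{0\}$. Applying the lemma again, with $\eta$ in place of $\xi$, gives $\varphi(t_j,v,\bu_g)\to v$. This trajectory is asymptotic to the closed set $M_g$, so $v\in M_g$. Now (\ref{return}) and the lemma give $\CC\subset\omega(v)\subset M_g$, and then $\CC\subset\omega(v')$ for all $v'\in\CC$. Hence $v$ is recurrent and $\CC\subset\CC(v)$. On the other hand, for any recurrent $v\in M_g$, the set $\CC(v)$ is $\Phi$-invariant, has both properties of Definition \ref{control}, and does not meet $\CC_{\R^n}$. This proves the first assertion.

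(a) The full orbit $v(t)=\Phi_t(v)$ lies in the compact set $\omega(v)$. Its convolution with a smooth compactly supported function is a bounded solution of a linear equation with constant coefficients and almost periodic forcing. Such a solution is almost periodic by the Bohr--Neugebauer theorem \cite{Fink}. Since $v(t)$ is Lipschitz, it is a uniform limit of these convolutions, so it too is almost periodic. By the equation, its frequencies lie in the finitely generated group spanned by the imaginary parts of the eigenvalues of $A$. Hence $\omega(v)$ is a torus on which $\Phi$ is minimal, and $\CC(v)=\omega(v)$.

(b) The set $\CC(v)$ contains the orbit of $v$, so it is dense in $\omega(v)$. It is the intersection of the open sets $\bigcup_{t>k}\Phi_{-t}(U)$, where $k\geq1$ is an integer and $U$ runs over a countable base of $\omega(v)$. To see that its complement is dense we use an argument of Gottschalk \cite{Got}. Suppose that $\CC(v)$ contains a compact set $N$ with nonempty interior in $\omega(v)$. By compactness there is $T$ such that each point of $N$ enters this interior at some time in $(1,T)$. The forward orbit of a point of $N$ then stays in the compact set $\Phi_{[0,T]}(N)$. This is impossible, because it is dense in the unbounded set $\omega(v)$. The last statement follows from Baire's theorem.
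\end{proof}

\begin{corollary}\label{necessary}
If $M_g$ contains a wild control set, then $E^0\neq\{0\}$ and $g$ is not periodic. Consequently, if $\Sigma_{\R^n}$ has a wild control set, then $r(A)\geq2$ and $n\geq5$.
\end{corollary}

\begin{proof}
If $E^0=\{0\}$, then $M_g$ is compact. If $g$ has period $T$, the center component of an orbit satisfies $(y(kT),1)=L^k(y(0),1)$ for a matrix $L$ whose eigenvalues have modulus one. By the Jordan form, this sequence is bounded or tends to infinity. So recurrent orbits are bounded.
\end{proof}

\section{The wild control sets of $\Sigma_{\R^n}$}

We now study systems for which $0$ is the only eigenvalue on the imaginary axis, with multiplicity $m\in\{1,2\}$. By Corollary \ref{necessary}, this loses nothing when $n=5$. By the LARC, the equation on $E^0$ reads, in a suitable basis,
$$\dot y=u\quad\text{if }m=1,\qquad\qquad\dot y_1=u,\quad\dot y_2=y_1\quad\text{if }m=2.$$

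Let $l\in\{1,2\}$ and $\beta=(\beta_0,\ldots,\beta_l)$, where $0<\beta_0<\cdots<\beta_l$ are rationally independent elements of one set $F_\lambda$. For $a\in(0,\infty)^l$ and $\theta=(\theta_0,\vartheta)\in\T\times\T^l$ define
$$G_a(\theta)=\sin\theta_0-\sum_{j=1}^la_j\sin\vartheta_j,\qquad\sigma_a=\sgn G_a,\qquad S^a_t(\theta)=\int_0^t\sigma_a(\theta+s\beta)\,ds.$$
Write $M_a=M_g$ for $g(t)=G_a(t\beta)$. The zeros of $G_a$ along each orbit are isolated, so $S^a_t(\theta)$ is continuous in $(a,t,\theta)$. It has mean zero because $\sigma_a$ changes sign under translation by $(\pi,\ldots,\pi)$.

If $m=1$ and $u^-=-u^+$, the flow on $M_a$ is a factor of the flow of Proposition \ref{GH}, by a map that only rescales $y$. In that case Proposition \ref{reduction} gives
\begin{equation}\label{equivalence}
M_a\text{ contains a wild control set}\quad\Longleftrightarrow\quad S^a\text{ is unbounded},
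\end{equation}
and when this holds, one of these control sets is dense in $M_a$.

For $(q,p)\in\Z\times\Z^l$, let $\widehat F(q,p)$ be the coefficient of $\rme^{i(q\theta_0-p\cdot\vartheta)}$ in the Fourier series of $F$, and let $\nu(q,p)=q\beta_0-\sum p_j\beta_j$. If $F$ is Riemann integrable, then $\widehat F(q,p)$ is the time average of $F(t\beta)\rme^{-i\nu(q,p)t}$. An integration by parts therefore shows that
\begin{equation}\label{obstruction}
\sup_{t\geq0}\Big|\int_0^tF(s\beta)ds\Big|\leq C_0\quad\Longrightarrow\quad|\widehat F(q,p)|\leq C_0|\nu(q,p)|.
\end{equation}

Let $\rho_a(\vartheta)=\arcsin\big(\sum a_j\sin\vartheta_j\big)$, where $\arcsin$ is extended by $\pm\pi/2$ outside $[-1,1]$. Then $\sigma_a=1$ on the arc $\rho_a<\theta_0<\pi-\rho_a$ and $\sigma_a=-1$ on the complementary open arc. Hence, for $q\neq0$,
\begin{equation}\label{partial}
\frac1{2\pi}\int_\T\sigma_a(\theta_0,\vartheta)\rme^{-iq\theta_0}d\theta_0=\frac{\rme^{-iq\rho_a(\vartheta)}-(-1)^q\rme^{iq\rho_a(\vartheta)}}{\pi iq}.
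\end{equation}
Since $\rho_a$ also changes sign under translation by $(\pi,\ldots,\pi)$, we obtain
\begin{equation}\label{coefficient}
\widehat\sigma_a(q,p)=\frac{1-(-1)^{q+\sum p_j}}{(2\pi)^l\pi iq}\,I_a(q,p),\qquad I_a(q,p)=\int_{\T^l}\rme^{i(p\cdot\vartheta-q\rho_a(\vartheta))}d\vartheta .
\end{equation}

The following lemma shows that these coefficients are unusually large when $a$ is very close to $p/q$.

\begin{lemma}\label{flat}
Let $a\in(0,\infty)^l$ with $\sum a_j<1$. There is $\kappa>0$ such that $q^{l/3}I_{a'}(q,p)\to\kappa$ along every sequence of triples $(a',q,p)$ with $a'\to a$, $q\to+\infty$ and $p-qa'\to0$.
\end{lemma}

\begin{proof}
Let $\Psi_a(\vartheta)=a\cdot\vartheta-\rho_a(\vartheta)$ on $[-\pi,\pi]^l$. Its partial derivatives are $a_j(1-\cos\vartheta_j/\cos\rho_a)$. At a critical point we have $\cos\vartheta_j>0$ and $|\sin\vartheta_j|=|\sin\rho_a|$ for all $j$. Thus $|\sin\rho_a|\leq(\sum a_j)|\sin\rho_a|$, which forces $\vartheta=0$. Near the origin,
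$$\Psi_a=P_a+O(|\vartheta|^5),\qquad 6P_a(\vartheta)=\sum a_j\vartheta_j^3-(a\cdot\vartheta)^3 .$$
At a critical point of $P_a$ we have $|\vartheta_j|=|a\cdot\vartheta|$ for all $j$, so again $\vartheta=0$. Consequently $|\nabla\Psi_{a'}|\geq c|\vartheta|^2$ and $|\nabla^2\Psi_{a'}|\leq C|\vartheta|$, uniformly for $a'$ near $a$.

The phase of $I_{a'}(q,p)$ is $\Theta=q\Psi_{a'}+(p-qa')\cdot\vartheta$. Far enough along the sequence, it satisfies $|\nabla\Theta|\geq cq|\vartheta|^2$ for $|\vartheta|\geq q^{-1/3}$. Take a smooth nonincreasing function $\chi$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $R\geq1$, split the integral with the cutoff $\chi(q^{1/3}|\vartheta|/R)$. One integration by parts on $\T^l$, with the vector field $\nabla\Theta/|\nabla\Theta|^2$, bounds the outer part by
$$\frac Cq\int_{|\vartheta|\geq Rq^{-1/3}}|\vartheta|^{-3}d\vartheta\leq CR^{l-3}q^{-l/3}.$$
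Since $P_a$ is odd, the inner part multiplied by $q^{l/3}$ converges to
$$\int_{\R^l}\chi(|s|/R)\cos P_a(s)\,ds=\int_{|e|=1}|P_a(e)|^{-l/3}\,k\big(R|P_a(e)|^{1/3}\big)\,de,$$
where $k(b)=\int_0^\infty\chi(r/b)\cos(r^3)r^{l-1}dr$. The function $k$ is bounded, and it tends to $\frac13\Gamma(l/3)\cos(l\pi/6)>0$ as $b\to\infty$. The zeros of $P_a$ on the unit sphere, if any, are simple, so $|P_a|^{-l/3}$ is integrable there. Letting $R\to\infty$ finishes the proof.
\end{proof}

\subsection{The case of a simple zero eigenvalue}

\subsubsection{The subcase $n=5$}

Here $l=1$. Rescaling time does not affect the boundedness of $S^a$, so we take $\beta=(\alpha,1)$ with $\alpha\in(0,1)$ irrational. Let $p_k/q_k$ be the convergents of $\alpha$, and let $\delta_k=|q_k\alpha-p_k|$. Recall that
$$\frac1{2q_{k+1}}<\delta_k<\frac1{q_{k+1}},\qquad q_{k+2}\geq2q_k,\qquad\delta_{k+2}\leq\frac{\delta_k}2 .$$
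Since $p_kq_{k+1}-p_{k+1}q_k=\pm1$, the sum $p_k+q_k$ is odd for at least one of any two consecutive indices. Define
$$B_s(\alpha)=\sum_{p_k+q_k\ \mathrm{odd}}\frac{q_{k+1}}{q_k^s}.$$
Lemma \ref{flat} and (\ref{coefficient}) give
\begin{equation}\label{lower}
|\widehat\sigma_\alpha(q_k,p_k)|\geq c\,q_k^{-4/3}\qquad\text{for all large $k$ with $p_k+q_k$ odd.}
\end{equation}

For $q\geq1$, let $p(q)$ be the integer nearest to $q\alpha$ and $\|q\alpha\|=|q\alpha-p(q)|$. Let $N_k$ be the set of those $q$ for which $(q,p(q))$ is an integer multiple of $(q_k,p_k)$.

\begin{lemma}\label{count}
Let $s>1$. In the series $\sum_{q\geq1}q^{-s}\|q\alpha\|^{-1}$, the terms with $q\in N_k$ add up to at most $Cq_{k+1}/q_k^s$. The terms with $q$ in no $N_k$ have a finite sum.
\end{lemma}

\begin{proof}
If $q=jq_k\in N_k$, then $\|q\alpha\|=j\delta_k$, and the first claim follows. Given $Q\geq1$, choose $k$ with $q_k\leq2Q<q_{k+1}$. If $q\leq Q$ and $q\notin N_k$, the integer $j=qp_k-p(q)q_k$ is nonzero and
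$$\big|q_k(q\alpha-p(q))-j\big|=q\delta_k<1/2 .$$
Hence $|j|\leq q_k$ and $\|q\alpha\|\geq|j|/(2q_k)$. Each $j$ determines $q$ modulo $q_k$, so it occurs at most $3Q/q_k$ times. The sum of $\|q\alpha\|^{-1}$ over these $q$ is thus at most $CQ\log(2Q)$. Summing over dyadic ranges gives the second claim.
\end{proof}

\begin{lemma}\label{criterion}
Let $a>0$. Put $s=4/3$ if $a=\alpha$, and $s=3/2$ otherwise.
\begin{itemize}
\item[(a)] If $B_s(\alpha)<\infty$, then $S^a$ is bounded.
\item[(b)] If $S^a$ is bounded, then $\sum_kq_{k+1}|\widehat\sigma_a(q_k,p_k)|<\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
As in \cite{GL}, we pass to a cross section. Let $f(x)=\int_{-\pi}^\pi\sigma_a(x+\alpha t,t)\,dt$. By Proposition \ref{GH}, $S^a$ is bounded if and only if $f(x)=h(x+2\pi\alpha)-h(x)$ for a continuous function $h$ of mean zero. The Fourier coefficients of $h$ must be
$$b(q)=\frac{\widehat f(q)}{\rme^{2\pi iq\alpha}-1},\qquad q\neq0.$$

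Let $\psi_\pm(t)=\alpha t\pm\rho_a(t)$. We claim that
\begin{equation}\label{corput}
\Big|\int_J\rme^{iq\psi_\pm(t)}dt\Big|\leq Cq^{1-s}\qquad\text{for all }q\geq1\text{ and all intervals }J\subset[-\pi,\pi].
\end{equation}
If $a<1$, then $\rho_a''=-a(1-a^2)(1-a^2\sin^2t)^{-3/2}\sin t$. This vanishes only on $\pi\Z$, where $\rho_a'''\neq0$ and $|\rho_a'|=a$. So $\psi_\pm''$ and $\psi_\pm'''$ have no common zero, and neither do $\psi_\pm'$ and $\psi_\pm''$ when $a\neq\alpha$. If $a\geq1$, then $[-\pi,\pi]$ splits into finitely many intervals, inside each of which $\rho_a'$ is monotone and either $\rho_a'=0$ or $|\rho_a'|\geq1$. There $|\psi_\pm'|\geq\min(\alpha,1-\alpha)$. In all cases (\ref{corput}) follows from van der Corput's lemma \cite[Chapter VIII]{Stein}.

By (\ref{partial}),
$$\widehat f(q)=\frac1{\pi iq}\int_{-\pi}^\pi\big(\rme^{iq\psi_-}-(-1)^q\rme^{iq\psi_+}\big)dt .$$
Inserting the factor $\rme^{i(p(q)-q\alpha)t}$ in this integral turns the expression into $2\pi\widehat\sigma_a(q,p(q))$. Integration by parts and (\ref{corput}) give $|\widehat\sigma_a(q,p(q))|\leq Cq^{-s}$ and $|\widehat f(q)-2\pi\widehat\sigma_a(q,p(q))|\leq Cq^{-s}\|q\alpha\|$. Hence
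\begin{equation}\label{b}
\frac{|\widehat\sigma_a(q,p(q))|}{\|q\alpha\|}-\frac C{q^s}\ \leq\ |b(q)|\ \leq\ \frac{2|\widehat\sigma_a(q,p(q))|}{\|q\alpha\|}+\frac C{q^s}\ \leq\ \frac{C'}{q^s\|q\alpha\|}.
\end{equation}

(a) If $p_k+q_k$ is even and $q\in N_k$, then $\widehat\sigma_a(q,p(q))=0$ by (\ref{coefficient}). So Lemma \ref{count} and (\ref{b}) give $\sum|b(q)|\leq C(1+B_s(\alpha))<\infty$, and $h$ exists.

(b) We use a Riesz product, as in Sidon's theorem on lacunary series \cite{Zyg}. Fix $k_0$ with $\delta_{k_0}<1/4$, and put $k_j=k_0+12j$ and $n_j=q_{k_j}$. Then $n_{j+1}\geq64n_j$ and $\delta_{k_{j+1}}\leq\delta_{k_j}/64$. The function
$$R_N(x)=\prod_{j=0}^N\big(1+\cos(n_jx+\arg b(n_j))\big)$$
is nonnegative and has mean one. Hence $|\widehat R_N|\leq1$ and
$$\Big|\sum_{q\neq0}b(q)\overline{\widehat R_N(q)}\Big|=\Big|\frac1{2\pi}\int_\T hR_N\Big|\leq\max|h| .$$
The frequencies $\pm n_j$ contribute $\sum_{j\leq N}|b(n_j)|$ to the sum. Any other nonzero frequency of $R_N$ is a signed sum $q$ of at least two of the $n_j$. Let $j$ be the largest and $j'<j$ the smallest index that occurs in it. Then
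$$|q|\geq\frac{n_j}2,\qquad\|q\alpha\|\geq\frac{\delta_{k_{j'}}}2\geq\frac1{4n_j}.$$
By (\ref{b}), $|b(q)|\leq Cn_j^{-1/3}\leq C4^{-j}$. At most $3^{j+1}$ frequencies have largest index $j$, so these terms contribute an amount bounded independently of $N$. Thus $\sum_j|b(n_j)|<\infty$. Twelve consecutive choices of $k_0$ give $\sum_k|b(q_k)|<\infty$, and the first inequality in (\ref{b}) completes the proof.
\end{proof}

We can now settle dimension five.

\begin{theorem}\label{five}
A system $\Sigma_{\R^5}$ satisfying the LARC, with $0\in\inner\Omega$, has a wild control set if and only if the following three conditions hold:
\begin{itemize}
\item[(i)] the eigenvalues of $A$ are $0$, $\lambda\pm i\beta_0$, $\lambda\pm i\beta_1$, where $\lambda>0$, $0<\beta_0<\beta_1$, and $\alpha=\beta_0/\beta_1$ is irrational;
\item[(ii)] $u^-=-u^+$;
\item[(iii)] $B_{4/3}(\alpha)=\infty$.
\end{itemize}
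More precisely, assume (i) and (ii). The sets $M_a$, $a>0$, are pairwise disjoint copies of $\T^2\times\R$, and every wild control set lies in one of them. The set $W$ of those $a$ for which $M_a$ contains a wild control set satisfies:
\begin{itemize}
\item[(a)] $W=\emptyset$ if $B_{4/3}(\alpha)<\infty$;
\item[(b)] $W=\{\alpha\}$ if $B_{4/3}(\alpha)=\infty$ and $B_{3/2}(\alpha)<\infty$;
\item[(c)] $W$ contains $\alpha$ and almost every point of $(\alpha,1)$ if $B_{3/2}(\alpha)=\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
Condition (i) is necessary by Corollary \ref{necessary}, so assume it. Every nonperiodic $g\in V_\lambda$ is a positive multiple of some $G_a(\theta+t\beta)$. By the same corollary, every wild control set lies in some $M_a$. On $M_a$ we have $\dot y=\frac12(u^++u^-)+\frac12(u^+-u^-)\sigma_a$, so $y(t)/t\to\frac12(u^++u^-)$. Hence $M_a$ has no recurrent points unless (ii) holds. Assume (ii) as well.

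Suppose that $(a,\theta)$ and $(a',\theta')$ define the same control. Then $G_aG'\geq0$ on $\T^2$, where $G'=G_{a'}(\cdot+\theta'-\theta)$. So $G'$ vanishes at all regular zeros of $G_a$. Vanishing at $(0,0)$ and $(0,\pi)$ removes its cosine terms. Vanishing on the zero curve through the origin then gives $G'=G_a$. Thus $(a,\theta)=(a',\theta')$, and the $M_a$ are disjoint copies of $\T^2\times\R$.

By (\ref{equivalence}), (\ref{lower}) and Lemma \ref{criterion}, we have $\alpha\in W$ if and only if $B_{4/3}(\alpha)=\infty$. Moreover, $W\subset\{\alpha\}$ if $B_{3/2}(\alpha)<\infty$. Since $B_{3/2}\leq B_{4/3}$, only the statement about almost every point remains.

Let $\alpha<a<1$. The odd function $\psi_-$ has exactly two critical points $\pm t_a$, with $0<t_a<\pi$, and they are nondegenerate. Put $\tau(a)=\psi_-(t_a)$, so that $\tau'(a)=-\sin t_a/\cos\rho_a(t_a)<0$. Since $\delta_k\to0$, the method of stationary phase gives a continuous function $\gamma(a)>0$ such that
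$$e_k(a):=\min\big\{1,\gamma(a)q_k^{1/2}|I_a(q_k,p_k)|\big\}=\big|\cos(q_k\tau(a)+\pi/4)\big|+o(1)$$
for each $a$. We conclude by the Denjoy--Lusin argument \cite{Zyg}. By Lemma \ref{criterion}(b) and (\ref{coefficient}), the series
$$\sum_{p_k+q_k\ \mathrm{odd}}q_{k+1}q_k^{-3/2}e_k(a)$$
converges for every $a\in(\alpha,1)\setminus W$. If that set is not null, the sum is bounded on a set $E$ of measure $|E|>0$. By dominated convergence and the Riemann--Lebesgue lemma,
$$\liminf_k\int_Ee_k\,da\geq\lim_k\int_E\cos^2(q_k\tau(a)+\pi/4)\,da=\frac{|E|}2 .$$
Integrating the series over $E$ gives $B_{3/2}(\alpha)<\infty$. This proves (c).
\end{proof}

\begin{remark}\label{exponent}
Condition (iii) fails if the irrationality exponent of $\alpha$ is less than $7/3$. It therefore fails for almost every $\alpha$ and, by Roth's theorem, for every algebraic irrational $\alpha$. Choosing partial quotients with $q_{k+1}\asymp q_k^{4/3}$ gives case (b) with exponent exactly $7/3$, and $q_{k+1}\asymp q_k^{3/2}$ gives case (c). The parity restriction cannot be dropped. If the $(k+1)$-th partial quotient is $1$ when $p_k+q_k$ is odd and $q_k^k$ otherwise, then $\alpha$ is a Liouville number and yet all control sets are tame.
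\end{remark}

\subsubsection{The subcase of algebraic eigenvalues}

Now $n$ is arbitrary. We use the theorem of Roth ($l=1$) and Schmidt ($l=2$); see \cite{Schmidt}. It states that if $\beta_0,\ldots,\beta_l$ are rationally independent real algebraic numbers and $\varepsilon>0$, then
\begin{equation}\label{schmidt}
|\nu(q,p)|\geq c_\varepsilon|p|^{-l-\varepsilon}\qquad\text{for all }q\in\Z,\ p\in\Z^l\setminus\{0\}.
\end{equation}
We also need the following regularity statement; compare \cite{GW}.

\begin{lemma}\label{regular}
Let $G\neq0$ be a real trigonometric polynomial on $\T^2$, and let $\alpha$ be irrational. Then $f(x)=\int_{-\pi}^\pi\sgn G(x+\alpha t,t)\,dt$ is absolutely continuous, and $\widehat f(q)=O(|q|^{-s})$ for some $s>1$.
\end{lemma}

\begin{proof}
The function $f$ is continuous, since the zeros of $G$ on each orbit are isolated. Apply cell decomposition to the sign of the analytic function $G(x+\alpha t,t)$ on $[-\pi,\pi]^2$. It expresses $f$ piecewise as a finite linear combination of bounded subanalytic functions of $x$. Such functions are analytic outside a finite set $Z$, and have convergent Puiseux expansions on each side of each point of $Z$ \cite{vdD}. Hence $f$ is absolutely continuous, $f'$ is piecewise monotone, and $|f'(x)|\leq C\operatorname{dist}(x,Z)^{\varepsilon-1}$ for some $\varepsilon\in(0,1)$.

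In $\int f'(x)\rme^{-iqx}dx$, the points within $1/|q|$ of $Z$ contribute $O(|q|^{-\varepsilon})$. So do the remaining intervals, by the second mean value theorem. We may take $s=1+\varepsilon$.
\end{proof}

\begin{theorem}\label{algebraic}
Let $\Sigma_{\R^n}$ satisfy the LARC, with $0\in\inner\Omega$. Suppose that the eigenvalues of $A$ are algebraic numbers, and that the only one on the imaginary axis is a simple zero.
\begin{itemize}
\item[(a)] If $r(A)\leq2$, then every control set is tame.
\item[(b)] If $r(A)\geq3$ and $u^-=-u^+$, then there is a wild control set.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $g\in V_\lambda$ be nonperiodic. Its frequencies generate a group of rank two. After rescaling time, $g(t)=G(\alpha t,t)$ with $G$ a trigonometric polynomial on $\T^2$ and $\alpha\in(0,1)$ an algebraic irrational. Take $f$ and $s$ from Lemma \ref{regular}. By (\ref{schmidt}), $\sum_kq_{k+1}/q_k^s<\infty$, so Lemma \ref{count} gives $\sum_{q\neq0}|\widehat f(q)|/\|q\alpha\|<\infty$. Hence $f-\widehat f(0)=h(\cdot+2\pi\alpha)-h$ with $h$ continuous. Every orbit in $M_g$ therefore has $y(t)=bt+O(1)$ for a constant $b$. For a recurrent orbit $b=0$, so the orbit is bounded. Proposition \ref{reduction} and Corollary \ref{necessary} give the claim.

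(b) Take $l=2$, and consider the open segment
$$\Lambda=\{a\in(0,\infty)^2:a_1\beta_1+a_2\beta_2=\beta_0\}.$$
On $\Lambda$ we have $a_1+a_2<1$. By (\ref{equivalence}), it suffices to find $a\in\Lambda$ with $S^a$ unbounded. Suppose that there is none. By Baire's theorem, there are an open subsegment $J\subset\Lambda$ and a constant $C_0$ with $|S^a_t(0)|\leq C_0$ for all $a\in J$ and $t\geq0$. By (\ref{obstruction}),
\begin{equation}\label{uniform}
|\widehat\sigma_a(q,p)|\leq C_0|\nu(q,p)|\qquad\text{for all }a\in J\text{ and }(q,p)\in\Z^3 .
\end{equation}

Extend $\nu$ linearly to $\R^3$ and put $\varepsilon=1/20$. For large $N$, consider the symmetric convex body
$$D_N=\{(q,p)\in\R\times\R^2:|p|\leq N,\ |\nu(q,p)|\leq N^{-2}\},$$
whose volume does not depend on $N$. If $\mu\leq1$ and $\mu D_N$ contains a nonzero integer point, then (\ref{schmidt}) gives $\mu N^{-2}\geq c(\mu N)^{-2-\varepsilon}$. So the first minimum of $D_N$ is at least $cN^{-\varepsilon/3}$. By Minkowski's second theorem, the third minimum is at most $CN^\varepsilon$. Hence, with a larger $C$, every translate of $CN^\varepsilon D_N$ meets $(1,0,0)+2\Z^3$.

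Fix $a\in J$, and use the translate centered at $N^{11/10}(1,a)$, a point at which $\nu$ vanishes. We obtain integer points $(q,p)$, with $q+p_1+p_2$ odd, such that
$$q\sim N^{11/10},\qquad p/q\to a,\qquad|\nu(q,p)|\leq CN^{-39/20}=o(q^{-5/3}).$$
Put $a'=\beta_0\,p/(p_1\beta_1+p_2\beta_2)$. Then $a'\to a$, so $a'\in J$ for large $N$. Also
$$p-qa'=-\frac{\nu(q,p)\,p}{p_1\beta_1+p_2\beta_2}\to0 .$$
Lemma \ref{flat} and (\ref{coefficient}) give $|\widehat\sigma_{a'}(q,p)|\geq cq^{-5/3}$, which contradicts (\ref{uniform}).
\end{proof}

\subsection{The case of a double zero eigenvalue}

The system induced on $E^0$ is now the planar system with $\det A=\operatorname{tr}A=0$ studied in \cite{ASR}. In this case no Diophantine condition appears.

\begin{theorem}\label{double}
Let $\Sigma_{\R^n}$ satisfy the LARC, with $u^-=-u^+<0$. Suppose that the only eigenvalue of $A$ on the imaginary axis is a zero of multiplicity two. Then there is a wild control set if and only if $r(A)\geq2$.
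\end{theorem}

\begin{proof}
The condition is necessary by Corollary \ref{necessary}. Conversely, take $l=1$, rescale time so that $\beta=(\alpha,1)$, and put $S=S^\alpha$. Up to a rescaling of $y_1$ and $y_2$, the flow on $M_\alpha$ is a factor of the flow
\begin{equation}\label{flow}
\dot\theta=\beta,\qquad\dot y_1=\sigma_\alpha(\theta),\qquad\dot y_2=y_1\qquad\text{on }\T^2\times\R^2 .
\end{equation}
By Proposition \ref{reduction}, it suffices to find a recurrent point of (\ref{flow}) with unbounded forward orbit. There are two possibilities.

\medskip
\emph{1. $S$ is bounded.} Write $S_t(\theta)=H(\theta+t\beta)-H(\theta)$, with $H$ continuous and of mean zero. Then $\widehat\sigma_\alpha=i\nu\widehat H$. The set $\{y_1=H(\theta)\}$ is invariant, and on it $\dot y_2=H(\theta)$. If the cocycle $\int_0^tH(\theta+s\beta)ds$ were bounded, (\ref{obstruction}) would give
$$|\widehat\sigma_\alpha(q_k,p_k)|\leq C\delta_k^2\leq Cq_k^{-2},$$
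contrary to (\ref{lower}). So Proposition \ref{GH}(b) provides the required point.

\medskip
\emph{2. $S$ is unbounded.} All forward orbits of (\ref{flow}) are now unbounded, and we must find a recurrent one. Put $T_k=2\pi q_k$, so that $T_k\beta\to0$ in $\T^2$.

We first note that $S_{T_k}\to0$ uniformly. Let $f$ be the function of Lemma \ref{regular} for $G_\alpha$. By the Denjoy--Koksma inequality, the sum of $q_k$ successive values of a function of mean zero along the rotation by $2\pi\alpha$ is bounded by the variation of that function. For a trigonometric polynomial of mean zero these sums tend uniformly to zero. Being absolutely continuous, $f$ is a limit of such polynomials in variation, so the same holds for $f$; this argument is due to Herman \cite{Herman}. Thus $S_{T_k}\to0$ uniformly on the cross section $\vartheta=-\pi$. The convergence extends to $\T^2$ by the identity
$$S_{T_k}(\theta+t\beta)=S_{T_k}(\theta)+S_t(\theta+T_k\beta)-S_t(\theta),\qquad0\leq t\leq2\pi .$$

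Let $\bar S_k(\theta)=T_k^{-1}\int_0^{T_k}S_t(\theta)dt$. The time-$T_k$ map of (\ref{flow}) is
\begin{equation}\label{map}
(\theta,y_1,y_2)\mapsto\big(\theta+T_k\beta,\ y_1+S_{T_k}(\theta),\ y_2+T_k(y_1+\bar S_k(\theta))\big).
\end{equation}
Let $\Gamma\subset\T^2\times\R$ be the closed set of points each of whose neighborhoods meets the graph $y_1=-\bar S_k(\theta)$ for infinitely many $k$. We claim that $\Gamma=\T^2\times\R$. For fixed $t$, the cocycle identity gives
\begin{equation}\label{almost}
\bar S_k(\theta+t\beta)-\bar S_k(\theta)+S_t(\theta)=\frac1{T_k}\int_0^tS_{T_k}(\theta+s\beta)\,ds\longrightarrow0
\end{equation}
uniformly in $\theta$. So $\Gamma$ is invariant under the flow induced on the variables $(\theta,y_1)$. That flow commutes with translations in $y_1$. By Proposition \ref{GH}(b), there is therefore $\theta^*$ such that every point $(\theta^*,y_1)$ has a dense orbit.

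If $\bar S_k(\theta^*)$ has a bounded subsequence, then $\Gamma$ contains one of these points, and the claim follows. Otherwise $\bar S_k(\theta^*)\to\pm\infty$ along a subsequence. By (\ref{almost}), the same limit holds at each point of the orbit of $\theta^*$. Since $\bar S_k$ changes sign under translation by $(\pi,\pi)$, the opposite limit holds on the orbit of $\theta^*+(\pi,\pi)$. Both orbits meet every ball in $\T^2$. By the intermediate value theorem, $\bar S_k$ takes any prescribed value in any prescribed ball for infinitely many $k$. The claim again follows.

By the claim and (\ref{map}), for each integer $N\geq1$, the open set of points that return within distance $1/N$ of themselves at some time $t>N$ is dense in $\T^2\times\R^2$. By Baire's theorem these sets have a common point, and such a point is recurrent.
\end{proof}

We close with the consequence for rational matrices.

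\begin{corollary}\label{final}
Consider systems $\Sigma_{\R^n}$ that satisfy the LARC, with $0\in\inner\Omega$ and $A$ rational.
\begin{itemize}
\item[(a)] Suppose that $u^-=-u^+$ and that the only eigenvalue on the imaginary axis is $0$, with multiplicity $m\in\{1,2\}$. Then there is a wild control set if and only if $m+r(A)\geq4$.
\item[(b)] The least dimension in which such a system can have a wild control set is six, and (\ref{example}) is an example.
\end{itemize}
\end{corollary}

\begin{proof}
Item (a) combines Theorems \ref{algebraic} and \ref{double}. Corollary \ref{necessary}, Theorem \ref{five} and Remark \ref{exponent} exclude $n\leq5$. In companion form, (\ref{example}) satisfies the LARC and has characteristic polynomial $s^2(s^2-2s+2)(s^2-2s+3)$. Its eigenvalues are $0$, $0$, $1\pm i$ and $1\pm i\sqrt2$, so $m=r(A)=2$.
\end{proof}

\begin{remark}
Two differences from the planar results of \cite{ASM,ASR} deserve mention. In the plane, the type of the control sets of a singular system depends on whether $0$ is inside $\Omega$, on its boundary, or outside it. In dimension five it can also depend on whether $0$ is the midpoint of $\Omega$. Secondly, wildness cannot be detected on the blocks of dimension one and two, even for a semisimple matrix. The companion system of
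$$s(s^2-2s+2)(s^2-2s+3)(s^2-2s+4),\qquad\Omega=[-1,1],$$
has $m=1$ and $r(A)=3$. It therefore has a wild control set, although every control set of each of its blocks is tame.
\end{remark}

\end{document}
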